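# Private prediction with arbitrary learning algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many examples are needed to expose the predictions of an arbitrary learning algorithm through a differentially private interface. If the algorithm uses $m$ examples, aggregating models trained on disjoint samples answers $T$ queries with about $m\sqrt T/\varepsilon$ examples. Earlier methods that remove the dependence on $T$, while also protecting the queries, rely on a class of finite VC dimension. We show that no such structure is needed. For every learning algorithm with a fixed finite label set, $O(m^2\log(1/\delta)/\varepsilon^2)$ examples suffice to reproduce its predictions, to any fixed accuracy, on an infinite stream of random queries. The guarantee holds for every data distribution. A matching lower bound shows that the worst-case cost of $T$ queries is $\min\{m\sqrt T/\varepsilon,\ m^2/\varepsilon^2\}$, up to a factor of $O(\log(1/\delta))$. Under pure privacy the cost grows linearly in $T$. We also give a polynomial-time transformation that stays accurate when most queries come from an adaptive adversary, using $\mathrm{poly}(m,\log T)$ examples.

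## 1 Introduction

Let $X$ be a domain and $Y$ a finite set of $K\ge2$ labels. Let $\mathcal A$ be a learning algorithm that takes a sample $S\in(X\times Y)^m$ and a point $x$ and returns a possibly random label, whose distribution we denote by $\mathcal A^S(x)$. When the sample comes from a distribution $D$, the prediction at $x$ is distributed as
$$a_D(x):=\mathbb E_{S\sim D^m}\big[\mathcal A^S(x)\big].$$
A *predictor* receives $n$ examples from $D$ once and then answers a stream of queries $x_1,x_2,\dots$. We require its answers to be differentially private with respect to each training example and to each query made by another user. We ask how large $n$ must be for these answers to remain as good as $a_D$.

Dwork and Feldman [DF18] proposed private prediction as an alternative to releasing a privately trained model, which is impossible even for thresholds on the real line [ALMM19]. The general tool in this setting is to train $\mathcal A$ on disjoint parts of the data and aggregate the models with noise [NRS07, PAE+17, BTT18]. It needs no assumptions on $\mathcal A$, but $T$ queries cost about $m\sqrt T/\varepsilon$ examples.

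Improvements over aggregation have concentrated on classes of finite VC dimension $d$. Dagan and Feldman [DF20] reduced the cost of one agnostic prediction, and Li, Wang and Ye [LWY25] determined it up to logarithmic factors. Nandi and Bassily [NB20] and Yan [Yan26] answer many queries, but do not protect them. Naor, Nissim, Stemmer and Yan [NNSY23] introduced *everlasting* prediction, in which infinitely many random queries are both answered and protected, and achieved it with about $d^2/\varepsilon^2$ examples. Stemmer [Ste24] made it robust to adversarial queries.

These everlasting predictors use the class in an essential way: they relabel past queries with one of its members and retrain. They say nothing about an algorithm that simply works well on the distribution at hand. Dagan and Feldman closed their paper by asking about learning models beyond distribution-free PAC learning, and about running time. We take up both questions for long streams of queries, assuming nothing about $\mathcal A$ or $D$.

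### 1.1 Our contribution

Let $h_t(x)$ be the distribution of the predictor's answer to query $x$ in round $t$, given the past. For a distribution $Q$ on $X$, put $d_Q(f,f'):=\mathbb E_{x\sim Q}\,\mathrm{TV}(f(x),f'(x))$. We let the queries be i.i.d. from any unknown $Q$ with $Q\ge\gamma D_X$, where $D_X$ is the marginal of $D$. The usual setting $Q=D_X$ is the case $\gamma=1$.

A predictor *$(\alpha,\beta,\gamma)$-emulates* $\mathcal A$ if, for all such $D$ and $Q$,
$$\Pr\big[d_Q(h_t,a_D)\le\alpha\ \text{ for all }t\big]\ge1-\beta .$$
On this event, for every loss with values in $[0,1]$, every $h_t$ has expected loss within $\alpha$ of that of $\mathcal A$ on points from $Q$. Our first result is that every algorithm can be emulated forever.

**Theorem 1.** *For every $\mathcal A$, all $\gamma,\varepsilon\in(0,1]$ and all $\alpha,\beta,\delta\in(0,1/2]$, there is an $(\varepsilon,\delta)$-private predictor that $(\alpha,\beta,\gamma)$-emulates $\mathcal A$ using*
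$$n=O\!\left(\frac{m^2\log(1/\delta)}{\gamma\varepsilon^2}\cdot\frac{K^4\log(1/\alpha)\log(1/\beta)}{\alpha^5}\right)$$
*examples.*

The dependence on $m$, $\gamma$ and $\varepsilon$ is optimal, and $\delta>0$ is necessary.

**Theorem 2.** *For every $m\ge2000$ there is an algorithm $\mathcal A$ with $K=2$ such that the following holds for all $\gamma,\varepsilon\in(0,1]$ and $\delta\le\gamma\varepsilon^2/m$. Every $(\varepsilon,\delta)$-private predictor that $(0.01,0.01,\gamma)$-emulates $\mathcal A$ for $T$ rounds needs*
$$n=\Omega\!\left(\min\left\{\frac{m\sqrt T}{\varepsilon},\ \frac{m^2}{\gamma\varepsilon^2}\right\}\right)$$
*examples. If $\delta=0$, it needs $n\ge mT/(2000\varepsilon)$.*

The proof applies even if the predictor only has to match the classification error of $\mathcal A$. Aggregation attains the first term of the minimum and Theorem 1 attains the second, up to a factor of $O(\log(1/\delta))$. Thus aggregation is optimal for the first $m^2/(\gamma\varepsilon)^2$ or so queries, and all later queries can be answered at no further cost in examples.

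The predictor of Theorem 1 takes exponential time and assumes a fixed query distribution. Our last result removes both restrictions, at a polynomial cost in examples. In a *$\gamma$-poisoned stream*, each round is independently honest with probability $\gamma$, in which case its query is a fresh point from $D_X$. All other queries are chosen by an adaptive adversary. The adversary knows $D$, knows which rounds it controls, and sees the answers to its own queries.

**Theorem 3.** *For every $\mathcal A$, every horizon $T$, and parameters as in Theorem 1, there is an $(\varepsilon,\delta)$-private predictor that satisfies*
$$\Pr\big[d_{D_X}(h_t,a_D)\le\alpha\ \text{ for all }t\le T\big]\ge1-\beta$$
*for every $D$ and every $\gamma$-poisoned stream. It uses $\mathcal A$ as a black box. Its sample size and its amortized expected time per query, counting a call to $\mathcal A$ as one step, are polynomial in $m,K,1/\alpha,1/\beta,1/\gamma,1/\varepsilon,\log(1/\delta)$ and $\log T$.*

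This model of poisoning follows [Ste24], with one restriction: our adversary does not see the training set or the honest queries, which are the data being protected. For i.i.d. queries the efficient predictor needs no horizon (Remark 1).

**Overview of the techniques:** As in [NNSY23], we work in generations. An ensemble of $k$ models, called teachers, can privately answer about $\varepsilon^2k^2$ queries. Once $k\gtrsim m/\varepsilon^2$, these queries are numerous enough to train a larger ensemble. The difficulty is how to label them. The predictor's own answers will not do, since $\mathcal A$ may fail on even slightly altered labels, and errors may compound over generations.

We therefore do not try to find correct labels. We choose labels that *make $\mathcal A$ reproduce the current ensemble*. For Theorem 1 we use the exponential mechanism [MT07] over all labelings of a group of queries. The key observation is that the mean of a teacher obtained in this way can itself be reproduced by labeling fresh points, to arbitrary accuracy. Each generation thus adds a drift that we can make as small as we like, independently of earlier errors. Relabeling by the exponential mechanism is due to [BNS15] and is also used in [DF20]. Running a learner on all labelings of a sample comes from [HKLM22], and the approximation step is Maurey's sampling argument [Pis81].

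For Theorem 3 we replace exhaustive search by multiplicative weights. If synthetic labels change the behavior of $\mathcal A$, a hybrid argument turns $\mathcal A$ into a test on single examples that shows how to correct them. This follows the construction of simulators in the regularity lemma [TTV09] and in outcome indistinguishability [DKR+21], which Dwork and Tankala [DT25] apply to sample-based testers. We make such a simulator private and let it rebuild itself from its own output.

Theorem 2 is a fingerprinting argument [BUV14, DSS+15, BSU17]. It uses a distribution in which only about one point in $m$ carries useful information.

## 2 Preliminaries

**Notation:** We take $X$ to be standard Borel and $\mathcal A$ to be measurable and defined on all inputs. A *block* is an element of $(X\times Y)^m$. A *hypothesis* is a map from $X$ to the probability vectors in $\mathbb R^Y$. We write $|\cdot|$ for the Euclidean norm, $e_y$ for the unit vector of label $y$, and $\|f\|^2:=\mathbb E_{x\sim Q}|f(x)|^2$. By Cauchy–Schwarz,
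$$d_Q(f,f')\le\tfrac12\sqrt K\,\|f-f'\|.\tag{1}$$
The *error* of a predictor on $(D,Q)$ is $\mathbb E\sup_t d_Q(h_t,a_D)$.

**Private predictors:** We use the definition of [NNSY23]. An adversary chooses the training set and, adaptively, all the queries. For at most one training example or query it submits two alternatives, and a secret bit determines which one the predictor receives. The adversary sees all answers except the answer to that query. The predictor is *$(\varepsilon,\delta)$-private* if, for every adversary and every finite number of rounds, the two distributions $P_0,P_1$ of the adversary's view satisfy $P_b(E)\le e^\varepsilon P_{1-b}(E)+\delta$ for all events $E$ and both $b$.

In the upper bounds we set $\rho:=\varepsilon^2/(16\ln(1/\delta))\le1$.

### 2.1 Technical preliminaries

**Averaging and smoothing:** For $\zeta\in(0,1)$, let $\mathrm{sm}_\zeta f:=(1-\zeta)f+\zeta\mathbf 1/K$.

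**Lemma 1.** *(a) If $f$ is the average of $k$ i.i.d. random hypotheses with mean $\bar f$, then $\mathbb E\|f-\bar f\|^2\le1/k$.*

*(b) Both $\|\mathrm{sm}_\zeta f-f\|$ and $d_Q(\mathrm{sm}_\zeta f,f)$ are at most $\zeta$.*

*(c) If $f$ is an average of $k$ hypotheses and one of them is replaced, every probability in $\mathrm{sm}_\zeta f$ changes by a factor of at most $e^{K/(\zeta k)}$.*

*Proof.* For (a), variances add and $|f(x)|\le1$. For (b), a probability vector is within distance $1$ of the uniform one in both metrics. For (c), each probability is at least $\zeta/K$ and changes by at most $1/k$. ∎

**The exponential mechanism:** We use the following standard facts (see [MT07] and [DF20, Section 2.1]).

**Lemma 2.** *Draw $v$ from a set of size $M$ with probability proportional to $e^{-\lambda L(v)}$. Then $\mathbb E L(v)\le\min L+(\ln M)/\lambda$. If every value of $L$ changes by at most $\Delta$, every probability changes by a factor of at most $e^{2\lambda\Delta}$.*

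**A sufficient condition for privacy:** Our predictors split the training set into blocks. A *record* is a training block or a query. Fix the coins whose distribution does not depend on the data. The predictor then makes a sequence of random *draws* from finite sets, on a fixed schedule, and each answer is a fixed function of one draw.

Each query *owns* a fixed set of draws made after it arrives. This set includes the draw for its own answer and no draw for another answer. Training blocks own nothing.

We call the predictor *$\rho$-light* if for every record $c$ there are numbers $\varepsilon_{c,i}$, indexed by the draws that $c$ does not own, such that:

- changing $c$ and the values of its draws, while keeping all other records and earlier draws, changes each conditional probability of draw $i$ by a factor of at most $e^{\varepsilon_{c,i}}$;
- $\sum_i\varepsilon_{c,i}^2\le2\rho$.

**Lemma 3.** *A $\rho$-light predictor is $(\varepsilon,\delta)$-private.*

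*Proof.* Let $c$ be the record containing the adversary's two alternatives. Give each draw an independent seed, and generate the draws owned by $c$ from their seeds. Fix all seeds, the data-independent coins and the adversary's coins.

Let $W$ be the sequence of the remaining draws, which use fresh randomness. It determines the adversary's view. For either value of the secret bit, a prefix of $W$ determines the execution so far. The two executions differ only in $c$ and its draws. Hence the two conditional laws of the next entry of $W$ are equal before $c$ is chosen, and within a factor $e^{\varepsilon_{c,i}}$ afterwards.

If two distributions $P,P'$ are pointwise within a factor $e^\sigma$ of each other, then $\mathbb E_P(P/P')^\lambda\le e^{\lambda(1+\lambda)\sigma^2/2}$ for all $\lambda>0$ [BS16, Proposition 3.3]. Let $\Lambda_i$ be the log-likelihood ratio of $W$ up to draw $i$, and set $\varepsilon_{c,j}=0$ before $c$ is chosen. Then
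$$\exp\Big(\lambda\Lambda_i-\tfrac12\lambda(1+\lambda)\sum_{j\le i}\varepsilon_{c,j}^2\Big)$$
is a supermartingale, so the final log-likelihood ratio satisfies $\mathbb Ee^{\lambda\Lambda}\le e^{\lambda(1+\lambda)\rho}$.

Take $\lambda=2\ln(1/\delta)/\varepsilon\ge1$. Then $(1+\lambda)\rho\le\varepsilon/4$, and Markov's inequality gives $\Pr[\Lambda>\varepsilon]\le\delta$. The same holds with the two values of the bit exchanged. Averaging over what we fixed proves the lemma. ∎

**Plain aggregation:**

**Lemma 4.** *For $T$ rounds there is a $\rho$-light predictor that uses $k=\lceil K/\alpha^2+K\sqrt{T/\rho}/\alpha\rceil$ blocks and has error at most $2\alpha$ on every $(D,Q)$.*

*Proof.* Average $\mathcal A^B$ over the blocks and answer according to $\mathrm{sm}_\alpha$ of the average. Apply Lemma 1 and (1). ∎

**Reduction to the case $Q=D_X$:** Our constructions apply to every learning algorithm and have the following *prefix property*. They access a training block only by running the algorithm on a sequence that begins with a prefix of that block and contains no other training example.

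**Lemma 5.** *Suppose a construction with the prefix property is $\rho$-light, uses $k(m,K)$ blocks, and has error at most $\alpha$ whenever $Q=D_X$. Let $m':=\lceil(2m+8\ln(1/\alpha))/\gamma\rceil$. Then there is a $\rho$-light predictor that uses $m\cdot k(m',K+1)$ examples and has error at most $2\alpha$ whenever $Q\ge\gamma D_X$.*

*Proof.* Add a label $\bot$. Let $D'$ be the sum of $\gamma D$ and the measure $Q-\gamma D_X$ labeled by $\bot$. Its marginal is $Q$. Let $\mathcal A'$ take $m'$ examples and run $\mathcal A$ on the first $m$ whose label is not $\bot$. If there are fewer, it returns a default label. By a Chernoff bound this has probability at most $\alpha$ under $D'$. So at every point, the mean prediction of $\mathcal A'$ on $D'$ is within $\alpha$ of $a_D$ in total variation.

Apply the construction to $\mathcal A'$, replacing any answer $\bot$ by the default label. To simulate a training block from $D'$, toss $m'$ coins of bias $\gamma$. Put examples from $D$ at the first $m$ heads, or at all heads if there are fewer, and put a dummy example labeled $\bot$ everywhere else. On a sequence beginning with a prefix of this block, $\mathcal A'$ behaves exactly as it would with a genuine block. ∎

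**Boosting the confidence:**

**Lemma 6.** *Suppose a $\rho$-light predictor has error at most $\alpha/2$ whenever $Q\ge\gamma D_X$. Then $\lceil6\ln(1/\beta)/\alpha\rceil$ copies of it give a $\rho$-light predictor that $(\alpha,\beta,\gamma)$-emulates $\mathcal A$.*

*Proof.* Give the copies disjoint training sets, and send each query to a uniformly random copy. Each record enters one copy, so lightness is preserved. The copies see independent streams, so their values of $\sup_td_Q(h_t,a_D)$ are independent. These values lie in $[0,1]$ and have mean at most $\alpha/2$. By a Chernoff bound their average exceeds $\alpha$ with probability at most $\beta$. By convexity, this average bounds the distance of the combined predictor from $a_D$ in every round. ∎

## 3 Emulation with Quadratic Overhead

In this section we prove Theorem 1. By Lemma 5 we may assume that $Q=D_X$.

**Proof outline:** Each generation uses the first half of its queries, with the answers they received, as a validation set. The second half supplies the points for new teachers, and their labels are chosen to fit the validation set. The analysis has three steps.

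1. The mean teacher of every generation is an average of outputs of $\mathcal A$ on suitably labeled samples from $Q$.
2. Hence some labeling of $r$ fresh samples approximates that mean to within about $1/\sqrt r$, and the exponential mechanism finds a comparable labeling.
3. Letting $r$ grow geometrically makes the total drift summable.

### 3.1 Proof of Theorem 1

Set $\tau:=1/\lceil8\sqrt K/\alpha\rceil$ and $\ell:=\lceil32mK^2/\rho\rceil$. For $g\ge0$ set
$$\tau_g:=2^{-g}\tau,\qquad r_g:=\tau_g^{-2},\qquad k_g:=\ell\tau_g^{-4},\qquad N_g:=k_{g+1}r_gm,\qquad \lambda_g:=\frac{r_gm\ln K}{\tau_g^2}.$$
Given $\mathbf x\in X^{r_gm}$ and $\mathbf y\in Y^{r_gm}$, split the labeled sequence into $r_g$ blocks $B$. Let $F_{\mathbf x,\mathbf y}$ be the average of the hypotheses $\mathcal A^B$.

Generation $g$ starts with $k_g$ hypotheses, its teachers. For $g=0$ they are the hypotheses $\mathcal A^B$ of $k_0$ training blocks. Let $f_g$ be the average of the teachers and let $H_g:=\mathrm{sm}_{\tau_g}f_g$. The generation proceeds as follows.

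1. Answer each of the next $2N_g$ queries $x$ with an independent draw from $H_g(x)$.
2. From the first $N_g$ queries $u_i$ and their answers $\hat y_i$, define
$$\hat L_g(f):=\frac1{N_g}\sum_i|f(u_i)-e_{\hat y_i}|^2 .$$
3. Split the other $N_g$ queries into $k_{g+1}$ groups of $r_gm$ points. Independently for each group $\mathbf x$, draw $\mathbf y$ with probability proportional to $\exp(-\lambda_g\hat L_g(F_{\mathbf x,\mathbf y}))$. The hypotheses $F_{\mathbf x,\mathbf y}$ are the teachers of generation $g+1$.

**Lemma 7.** *This predictor has the prefix property, is $\rho$-light, and uses $O(mK^4/(\alpha^4\rho))$ blocks. Its error is at most $\alpha$ whenever $Q=D_X$.*

We first deduce the theorem.

*Proof of Theorem 1.* Apply Lemma 7 with $\alpha/4$ in place of $\alpha$, followed by Lemmas 5, 6 and 3. The number of examples is
$$O\Big(\frac{\log(1/\beta)}{\alpha}\cdot m\cdot\frac{m'K^4}{\alpha^4\rho}\Big),\qquad\text{where } m'=O\Big(\frac{m\log(1/\alpha)}\gamma\Big).\qquad∎$$

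*Proof of Lemma 7.* The prefix property and the number of blocks are immediate.

*Accuracy.* Call a hypothesis *reproducible* if it equals $\mathbb E_{B\sim\nu}\mathcal A^B$ for a distribution $\nu$ on blocks under which the $m$ points are i.i.d. from $Q$. The labels may depend on all the points in any way.

Condition on the history up to the middle of generation $g$. The teachers of generation $g+1$ are then i.i.d., and we denote their conditional mean by $\bar f_{g+1}$. It is reproducible: take $\nu$ to be the conditional law of a uniformly chosen block of a labeled group. The hypothesis $\bar f_0:=a_D$ is reproducible too. By Lemma 1,
$$\big(\mathbb E\|H_g-\bar f_g\|^2\big)^{1/2}\le\tau_g+k_g^{-1/2}\le2\tau_g .\tag{2}$$

Consider one group $\mathbf x$ of generation $g$. It is independent of the history before that generation, which determines $H_g$, $\bar f_g$ and a distribution $\nu$ reproducing $\bar f_g$. Label the $r_g$ blocks of $\mathbf x$ independently, using the conditional law of the labels under $\nu$. This gives an average of $r_g$ conditionally i.i.d. hypotheses with mean $\bar f_g$. By Lemma 1(a), (2) and the triangle inequality,
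$$\mathbb E\min_{\mathbf y}\|F_{\mathbf x,\mathbf y}-H_g\|^2\le(r_g^{-1/2}+2\tau_g)^2=9\tau_g^2.\tag{3}$$

Now condition on that history and on $\mathbf x$. The pairs $(u_i,\hat y_i)$ are i.i.d., and
$$L(f):=\mathbb E\hat L_g(f)=\|f-H_g\|^2+c,$$
where $c$ does not depend on $f$. There are $M=K^{r_gm}$ labelings, and each term of $\hat L_g$ lies in $[0,2]$. Hoeffding's lemma and the maximal inequality for subgaussian variables give
$$\mathbb E\max_{\mathbf y}\big|\hat L_g(F_{\mathbf x,\mathbf y})-L(F_{\mathbf x,\mathbf y})\big|\le\sqrt{\frac{2\ln(2M)}{N_g}}\le\sqrt{\frac{4\ln K}{k_{g+1}}}\le\frac{\tau_g^2}2 .$$
By Lemma 2, the selected labeling minimizes $\hat L_g$ up to $(\ln M)/\lambda_g=\tau_g^2$ in expectation. Together with (3), the new teacher $F$ satisfies $\mathbb E\|F-H_g\|^2\le11\tau_g^2$.

By Jensen's inequality the same bound holds for $\bar f_{g+1}$. With (2), this gives $\mathbb E\|\bar f_{g+1}-\bar f_g\|\le6\tau_g$. Therefore
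$$\mathbb E\sup_g\|H_g-a_D\|\le\sum_g\mathbb E\big[\|H_g-\bar f_g\|+\|\bar f_{g+1}-\bar f_g\|\big]\le16\tau .$$
By (1), the error is at most $8\sqrt K\tau\le\alpha$.

*Lightness.* The draws are the answers and the labelings. A query owns its answer and, if it belongs to a group, the labeling of that group.

A training block, or a query in a group, affects one teacher of one generation $g$. With all other draws fixed, the only laws it changes are those of the $2N_g$ answers of that generation. By Lemma 1(c), and since $k_{g+1}=16k_g$, the sum of squares is at most
$$2N_g\Big(\frac K{\tau_gk_g}\Big)^2=\frac{32mK^2}{\ell}\le\rho .$$

A validation query and its answer change $\hat L_g$ by at most $2/N_g$, and affect only the $k_{g+1}$ labelings. By Lemma 2 the sum of squares is at most
$$k_{g+1}\Big(\frac{4\lambda_g}{N_g}\Big)^2=\frac{\ln^2K}{\ell}\le\rho.\qquad∎$$

## 4 Efficient Emulation under Poisoning

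In this section we prove Theorem 3.

### 4.1 Overview of the algorithm and its analysis

We first build an efficient predictor for i.i.d. queries. It maintains a rule $p$ for labeling single points. From blocks labeled by $p$ it constructs a new rule $q$ on which $\mathcal A$ behaves almost identically. Each correction to $q$ comes from a *probe*, which inserts one example into a sample labeled partly by $p$ and partly by $q$ and records the effect on $\mathcal A$. The rule $q$ itself may be far from $p$.

To handle poisoning, we divide time into epochs and keep the hypothesis fixed during each epoch. The adversary's queries in an epoch are then independent of the honest ones. When the epoch ends, we run the first predictor offline on an i.i.d. sample from that epoch's queries. Its final hypothesis serves the next epoch. Each offline run has its own training examples, so the adversary's influence does not accumulate.

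### 4.2 Detailed proof

**Lemma 8.** *There is a $\rho$-light construction with the prefix property that uses $O(m^3K^3\log K/(\alpha^4\rho))$ blocks and has error at most $\alpha$ whenever $Q=D_X$. Round $t$ takes expected time $\mathrm{poly}(m,K,1/\alpha,1/\rho,\log t)$.*

*Moreover, let $\tau:=1/\lceil8\sqrt K/\alpha\rceil$. After $t$ rounds the current hypothesis is $\mathrm{sm}_\tau$ of an average of at least $t/(2052m)$ teachers, and each record, together with its draws, enters at most one of them.*

We again deduce the theorem first.

*Proof of Theorem 3.* Let $E:=\lceil\log_2T\rceil+1$ and $\xi:=\alpha\beta/(8E)$. Let $c$ be the least integer with $c!\ge T/\xi$. Lemmas 8 and 5 give a $\rho/(2c^2)$-light predictor $\mathcal B$ whose error is at most $\gamma\xi/2$ whenever $Q\ge(\gamma/2)D_X$. Let $n_1$ be its number of examples, and let $m'$ and $\tau$ be its block length and smoothing parameter.

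Put $w:=\lceil8n_1/(\gamma\xi)\rceil$ and $r:=\lceil K/\xi^2\rceil$. Let $N_0$ be the least multiple of $w$ that is at least
$$\max\left\{wn_1,\ \ \frac{8\ln(1/\xi)}\gamma,\ \ \frac{2(rm+1)^2}{\gamma\xi},\ \ \frac2\rho\Big(\frac{2052\,c\,(K+1)\,m'w}{\tau}\Big)^2\right\}.$$

Epoch $e$ has $2^eN_0$ rounds, so there are at most $E$ epochs. Epoch $0$ is served by Lemma 4 with accuracy parameter $\xi$ and horizon $N_0$. When an epoch of length $N$ ends, we do the following.

1. Draw $N':=N/w$ independent uniform indices from $[N]$. If some index occurs more than $c$ times, answer the next epoch with a default label.
2. Otherwise run a new copy of $\mathcal B$, with $n_1$ unused examples, on the queries with these indices. Discard its answers.
3. Answer the next epoch according to the final hypothesis $h$ of this copy.

The sample size and the amortized time are polynomial.

*Privacy.* A query owns its answer and all draws owned by its at most $c$ occurrences in the offline run. Change these occurrences one at a time. By the triangle inequality in $\ell_2$, the other offline draws contribute at most $c^2\cdot\rho/c^2=\rho$ to the sum of squares.

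The query also enters at most $c$ of the at least $N/(2052m'w)$ final teachers. By Lemma 1(c) and the last condition on $N_0$, the $2N$ answers of the next epoch contribute at most $\rho$. The same bounds hold for the training blocks of $\mathcal B$, and Lemma 4 covers those of epoch $0$. Now apply Lemma 3.

*Accuracy.* Fix an epoch of length $N$ and let $I$ be its set of honest rounds. We have $|I|<\gamma N/2$ with probability at most $e^{-\gamma N/8}\le\xi$. Step 1 aborts with probability at most $N/c!\le\xi$. At a cost of $2\xi$, we may assume $|I|\ge\gamma N/2$ and analyze the run without aborting.

Condition on $I$, on the earlier epochs, and on the adversary's queries in this epoch. The hypothesis was fixed during the epoch, so the honest queries are still i.i.d. from $D_X$. For the analysis, give them labels so that they are i.i.d. from $D$. Let $\hat D$ be their empirical distribution, and let $\hat Q$ be the empirical distribution of all $N$ queries. Then $\hat Q\ge(\gamma/2)\hat D_X$.

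Consider an ideal run in which the $n_1$ training examples are drawn from $\hat D$. Let $h^*$ be its final hypothesis, and let $x^*$ be a further draw from $\hat D_X$. The guarantee of $\mathcal B$ on $(\hat D,\hat Q)$ gives
$$\mathbb E\,\mathrm{TV}\big(h^*(x^*),a_{\hat D}(x^*)\big)\le\xi .\tag{4}$$

Next, let $F$ be the average of $\mathcal A^B$ over $r$ blocks drawn from $\hat D$. The $rm+1$ indices defining $F$ and $x^*$ are distinct except with probability $(rm+1)^2/|I|\le\xi$. When they are distinct, the blocks are independent samples from $D^m$, independent of $x^*$. By Jensen's inequality, Lemma 1(a) and (1),
$$\mathbb E\,\mathrm{TV}\big(a_{\hat D}(x^*),a_D(x^*)\big)\le\mathbb E\,\mathrm{TV}\big(F(x^*),a_D(x^*)\big)\le\tfrac12\sqrt{K/r}+\xi\le2\xi.\tag{5}$$

Finally, fix the $N'$ indices of step 1. The indices of $x^*$ and of the ideal training examples are distinct from these and from each other, except with probability
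$$\frac{(n_1+1)(n_1+N')}{|I|}\le\frac{8n_1}{\gamma w}\le\xi .$$
Given any such choice of distinct indices, $(h^*,x^*)$ has the same law as the real hypothesis $h$ together with a fresh point from $D_X$.

Adding these losses to (4) and (5) gives $\mathbb E\,d_{D_X}(h,a_D)\le6\xi$. The error of epoch $0$ is at most $2\xi$. The sum over all epochs therefore has expectation at most $\alpha\beta$, and Markov's inequality finishes the proof. ∎

It remains to prove Lemma 8. For a hypothesis $p$, write $z\sim p$ for an example $z=(x,y)$ with $x\sim Q$ and $y\sim p(x)$. A *$p$-block* consists of $m$ independent such examples, and $a_p$ is the mean of $\mathcal A^B$ over $p$-blocks. If $p_0$ is the conditional law of the label under $D$, then $a_{p_0}=a_D$.

A *$(p,q)$-probe* is built from two $p$-blocks $U,U'$, two $q$-blocks $V,V'$, a uniform index $j\in[m]$, and coins for three runs of $\mathcal A$, all independent. Let $u$ be the point of the example $V'_j$, and let
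$$W(z):=(U'_1,\dots,U'_{j-1},\,z,\,V'_{j+1},\dots,V'_m).$$
Let $y_U$, $y_V$ and $y_{W(z)}$ be the labels that the three runs predict at $u$ when trained on $U$, $V$ and $W(z)$. The probe is the function
$$\pi(z):=\mathbb 1[y_{W(z)}=y_U]-\mathbb 1[y_{W(z)}=y_V].$$

**Lemma 9.** *A $(p,q)$-probe satisfies $\mathbb E_\pi\big[\mathbb E_{z\sim p}\pi(z)-\mathbb E_{z\sim q}\pi(z)\big]=\|a_p-a_q\|^2/m$.*

*Proof.* Let $b_j$ be the mean of $\mathcal A^B$ when the first $j$ examples of $B$ are drawn from $p$ and the rest from $q$. Given $j$, the objects $U$, $V$, $W(z)$ and $u$ are independent. So the expectation of $\pi(z)$ is $\langle b_j,a_p-a_q\rangle$ when $z\sim p$, and $\langle b_{j-1},a_p-a_q\rangle$ when $z\sim q$. Averaging over $j$ telescopes, with $b_m=a_p$ and $b_0=a_q$. ∎

A *layer* is a list of $k$ functions from $X\times Y$ to $\{-1,0,1\}$. Given layers $\Pi_1,\dots,\Pi_R$ and an integer $J\ge4$, define hypotheses $q_0,\dots,q_R$ as follows. To sample from $q_s(x)$, pick $\pi_i$ uniformly from $\Pi_i$, independently for each $i\le s$. Then output $y$ with probability proportional to
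$$(1+1/J)^{\pi_1(x,y)+\dots+\pi_s(x,y)} .$$
Write $\bar\Pi_s$ for the average of the functions in $\Pi_s$.

**Lemma 10.** *Let $R=2\lceil\ln K\rceil J^2$.*

*(a) For every hypothesis $p$,*
$$\frac1R\sum_{s=1}^R\big[\mathbb E_{z\sim p}\bar\Pi_s(z)-\mathbb E_{z\sim q_{s-1}}\bar\Pi_s(z)\big]\le\frac2J.$$

*(b) Replacing one function in one layer changes each probability of each $q_s$ by a factor of at most $e^{8/(Jk)}$.*

*Proof.* (a) This is the usual regret bound for multiplicative weights [FS97]. Let $\eta:=\ln(1+1/J)\in[1/(2J),1/J]$. Fix $x$ and all the picks. Let $Z_s$ be the sum of the weights after $s$ layers, and let $v_s$ be the normalized weights. By Hoeffding's lemma,
$$\ln(Z_s/Z_{s-1})\le\eta\,\mathbb E_{y'\sim v_{s-1}}\pi_s(x,y')+\eta^2/2 .$$
Also $Z_0=K$, and $\ln Z_R\ge\eta\sum_s\pi_s(x,y)$ for every $y$. Hence
$$\sum_s\big[\pi_s(x,y)-\mathbb E_{y'\sim v_{s-1}}\pi_s(x,y')\big]\le\frac{\ln K}\eta+\frac{\eta R}2\le\frac{2R}J .$$
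Average over the picks, using that $\pi_s$ is independent of $v_{s-1}$. Then average over $(x,y)\sim p$.

(b) Fix $x$ and $y$. Let $P(\pi)$ be the probability of outputting $y$ given that the pick from the changed layer is $\pi$. Any two values of $P$ are within a factor $(1+1/J)^4\le1+8/J$. Let $P_{\min}$ be the least value over the original layer. The replacement increases the average of $P$ over the layer by at most $8P_{\min}/(Jk)$, and the original average is at least $P_{\min}$. The reverse direction is symmetric. ∎

*Proof of Lemma 8.* For a large absolute constant $C$, set
$$\tau_g:=\frac{\tau}{(g+1)^2},\quad J_g:=\frac{2m}{\tau_g^2},\quad R_g:=2\lceil\ln K\rceil J_g^2,\quad k_g:=2^g\Big\lceil\frac{CmK}\rho\Big\rceil,\quad M_g:=R_gk_g .$$
Generation $g$ starts with $M_g$ pairs $(U,U')$ of $p_g$-blocks. For $g=0$ they come from the training set. Its teachers are the hypotheses $\mathcal A^U$, with average $f_g$. It answers every query according to $H_g:=\mathrm{sm}_\tau f_g$, and meanwhile does the following.

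1. For $s=1,\dots,R_g$, label the next $2mk_g$ queries independently by $q_{s-1}$, defined with $J=J_g$. This gives $k_g$ pairs $(V,V')$. Combine them with $k_g$ of the pairs $(U,U')$ not yet used in a probe, and let $\Pi_s$ be the resulting layer of probes.
2. Choose $s$ uniformly from $\{0,\dots,R_g-1\}$ and set $p_{g+1}:=q_s$.
3. Label the next $2mM_{g+1}$ queries independently by $p_{g+1}$, to obtain the pairs of generation $g+1$.

The prefix property and the number $2M_0$ of blocks are immediate. Since $2M_g\le M_{g+1}\le512M_g$, generation $g$ has at most $1026mM_g$ rounds and ends by round $2052mM_g$. This proves the claim about the teachers. A round of generation $g$ makes at most $1+(K+2)R_g$ calls to $\mathcal A$ and samples from rational weights. As $2^g\le t$ in round $t$, the time bound follows.

*Accuracy.* Condition on $p_g$ and on $\Pi_1,\dots,\Pi_{s-1}$. The unused pairs are still independent $p_g$-blocks, since the earlier layers do not depend on them. So each member of $\Pi_s$ is a $(p_g,q_{s-1})$-probe. Lemmas 9 and 10(a) give
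$$\mathbb E\|a_{p_{g+1}}-a_{p_g}\|^2=\frac1{R_g}\sum_{s=1}^{R_g}\mathbb E\|a_{q_{s-1}}-a_{p_g}\|^2\le\frac{2m}{J_g}=\tau_g^2 .$$
Also $\mathbb E\|f_g-a_{p_g}\|^2\le1/M_g\le\tau_g^2$ by Lemma 1(a). Therefore
$$\mathbb E\sup_g\|H_g-a_D\|\le\tau+2\sum_g\tau_g\le5\tau,$$
and by (1) the error is at most $\alpha$.

*Lightness.* A query owns its answer and its label. Each record enters one probe of one generation $g$, and at most one teacher of that generation. With all other draws fixed, it changes only the laws of that generation's labels and answers. By Lemmas 10(b) and 1(c), the sum of squares is at most
$$1026\,mM_g\left[\Big(\frac8{J_gk_g}\Big)^2+\Big(\frac K{\tau M_g}\Big)^2\right]=O\Big(\frac{mK}{k_g}\Big),$$
where we used $R_g\ge\tau^{-4}\ge K/\tau^2$. This is at most $2\rho$ when $C$ is large enough. ∎

**Remark 1.** Using Lemma 8 in place of Lemma 7 gives an efficient version of Theorem 1, with no horizon. Its sample size has $m^4/\gamma^3$ in place of $m^2/\gamma$, and round $t$ takes expected time polynomial in the parameters and $\log t$.

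## 5 Proof of Theorem 2

The domain consists of *keys*, which are binary strings, and *questions*, which are positive integers. On question $i$, the algorithm $\mathcal A$ outputs the $i$-th bit of the first key in its sample. If there is no such bit, or if the query is a key, it outputs $0$.

Let $\kappa:=5/m$. Fix $t\le T$ and $L\ge25(n+t)^2$, and draw $\theta$ uniformly from $[0,1]^L$. The distribution $D$ is as follows.

- With probability $\kappa$, the point is a key $v\in\{0,1\}^L$ with independent bits $v_i\sim\mathrm{Ber}(\theta_i)$, and the label is $0$.
- Otherwise the point is a uniform question $i\in[L]$, and the label is drawn from $\mathrm{Ber}(\theta_i)$.

Test examples are generated in the same way with $\gamma\kappa$ in place of $\kappa$. Their marginal $Q$ satisfies $Q\ge\gamma D_X$.

Let $\hat y_s$ be the answer in round $s$, let $I$ be the set of rounds $s\le t$ whose query is a question, and put
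$$W:=\sum_{s\in I}\hat y_s(2\theta_{x_s}-1).$$
An answer $\hat y$ to question $i$ is wrong with probability $\theta_i-\hat y(2\theta_i-1)$. The algorithm $\mathcal A$ never errs on keys. On question $i$ it outputs $1$ with probability $\phi\theta_i$, where $\phi=1-(1-\kappa)^m\ge0.99$.

Emulation implies that in each round the predictor's expected classification error exceeds that of $\mathcal A$ by at most $0.02$. Since $\mathbb E[\theta_i(2\theta_i-1)]=1/6$,
$$\mathbb EW\ge t\big((1-\kappa)\phi/6-0.02\big)\ge0.14\,t .$$

The *layout* of the $n+t$ inputs specifies which of them are keys and the values of all the questions. It is independent of $\theta$. Let $G$ be the event that all questions are distinct. Then $\Pr[G]\ge0.96$, and since $|W|\le t$,
$$\mathbb E[W\mathbb 1_G]\ge t/10.\tag{6}$$
The number $k$ of keys has mean $\mathbb Ek=5(n+\gamma t)/m$. We now bound the expectation of $W$ given a layout in $G$, with keys $v^1,\dots,v^k$.

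**Approximate privacy:** Fix $s\in I$ and let $i=x_s$. The inputs depend on $\theta_i$ only through the bits $v^1_i,\dots,v^k_i$. So $\psi(u):=\mathbb E[\hat y_s\mid\theta_i=u]$ is a polynomial, and differentiating it gives
$$u(1-u)\psi'(u)=\mathbb E\Big[\hat y_s\sum_j(v_i^j-u)\ \Big|\ \theta_i=u\Big].$$
Integration by parts gives $\int_0^1u(1-u)\psi'(u)\,du=\int_0^1(2u-1)\psi(u)\,du$. Summing over $s$,
$$\mathbb EW=\sum_{j=1}^k\mathbb EZ_j,\qquad\text{where } Z_j:=\sum_{s\in I}\hat y_s\big(v^j_{x_s}-\theta_{x_s}\big).$$

Define $Z'_j$ by the same formula, still with $v^j$, but using the answers of a run in which the input $v^j$ is replaced by an independent copy. Given $\theta$, these answers are independent of $v^j$. Hence $\mathbb EZ'_j=0$ and $\mathbb E(Z_j')^2\le t/4$. The positive and negative parts of $Z'_j$ therefore have a common mean, which is at most $\sqrt t/4$.

The answer to a key is never used, so privacy applies whether $v^j$ is a training example or a query. Applying it to the positive and negative parts of $Z_j$, each bounded by $t$, gives
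$$\mathbb EZ_j\le(e^\varepsilon-e^{-\varepsilon})\sqrt t/4+2\delta t\le\varepsilon\sqrt t+2\delta t .$$

Take $t:=\min\{T,\lfloor(m/(300\gamma\varepsilon))^2\rfloor\}$, so that $\delta\sqrt t\le\varepsilon$. Averaging over layouts and using (6), we get $t/10\le3\varepsilon\sqrt t\cdot5(n+\gamma t)/m$. Thus
$$n\ \ge\ \frac{m\sqrt t}{150\,\varepsilon}-\gamma t\ \ge\ \frac{m\sqrt t}{300\,\varepsilon},$$
which is the first claim.

**Pure privacy:** Take $t:=T$, and replace the $k$ keys one at a time by the zero string. The probability of every vector of answers to the questions changes by a factor of at most $e^{\varepsilon k}$. After the replacement, the answers are independent of $(\theta_{x_s})_{s\in I}$. By Hoeffding's lemma, the original run therefore satisfies
$$\mathbb Ee^{\lambda W}\le e^{\varepsilon k+\lambda^2T/2}\qquad\text{for all }\lambda>0.$$
Jensen's inequality and optimization over $\lambda$ give $\mathbb EW\le\sqrt{2\varepsilon kT}$.

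Averaging over layouts and using (6), we get $T\le1000\,\varepsilon(n+T)/m$. Since $m\ge2000$ and $\varepsilon\le1$, this implies $n\ge mT/(2000\varepsilon)$. ∎

## 6 Conclusions and open problems

When only predictions are exposed, every learning algorithm with finitely many labels can be run privately for an unlimited time. For fixed accuracy and label set, the worst-case price is to square its sample size. Our lower bound uses an algorithm tailored to a family of distributions, so it does not restrict what is possible for distribution-free learning of VC classes.

Several gaps remain. The predictor with optimal sample size takes exponential time, while the efficient one uses about $m^4$ examples. We do not know whether $m^2$ is attainable with polynomially many calls to $\mathcal A$. We have not optimized the dependence on $\alpha$ and $K$. Finally, we do not know whether the dependence on $T$ in Theorem 3, or the assumption that the adversary cannot see the private inputs, is necessary.

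## References

- [ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- [BNS15] A. Beimel, K. Nissim, U. Stemmer. Learning privately with labeled and unlabeled examples. SODA 2015.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016; arXiv:1605.02065.
- [BSU17] M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA 2017.
- [BTT18] R. Bassily, O. Thakkar, A. Thakurta. Model-agnostic private learning. NeurIPS 2018.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [DF18] C. Dwork, V. Feldman. Privacy-preserving prediction. COLT 2018.
- [DF20] Y. Dagan, V. Feldman. PAC learning with stable and private predictions. COLT 2020.
- [DKR+21] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC 2021.
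- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [DT25] C. Dwork, P. Tankala. Efficient and private property testing via indistinguishability. arXiv:2511.03653.
- [FS97] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
- [HKLM22] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT 2022.
- [LWY25] B. Li, W. Wang, P. Ye. Private realizable-to-agnostic transformation with near-optimal sample complexity. arXiv:2510.01291.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [NB20] A. Nandi, R. Bassily. Privately answering classification queries in the agnostic PAC model. ALT 2020.
- [NNSY23] M. Naor, K. Nissim, U. Stemmer, C. Yan. Private everlasting prediction. NeurIPS 2023.
- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
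- [PAE+17] N. Papernot, M. Abadi, Ú. Erlingsson, I. Goodfellow, K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. ICLR 2017.
- [Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.
- [Ste24] U. Stemmer. Private truly-everlasting robust-prediction. ICML 2024.
- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
- [Yan26] C. Yan. Private prediction via shrinkage. arXiv:2602.05219.
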